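\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{indentfirst}
\usepackage{dsfont}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\R}{\mathbb R}

\title{The range of generalized empirical likelihood estimates over all priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract} In a moment condition model, maximum entropy on the mean turns a prior on the weights of the observations into a generalized empirical likelihood estimator. For a fixed regular prior, the estimator is efficient. We study the set of all estimates obtained as the prior varies. We show that they are simultaneously consistent, but that in general they fill a region as large as the standard error. For light-tailed continuous models we identify the limit of this region. It is a point if and only if the efficient influence function has zero conditional mean given the overidentifying moments. For priors with mean and variance one, we give a necessary and sufficient condition for efficiency to hold uniformly in the prior in every bounded model.
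\end{abstract}

\section{Introduction}

Let $X_1,...,X_n$ be independent observations with unknown distribution $\mu_0$, and let $\theta_0\in\Theta\subset\R^d$ be identified by
\begin{equation}\label{moment} \int\Phi(\theta_0,x)d\mu_0(x)=0, \end{equation}
where the known function $\Phi$ has $k>d$ components. Generalized empirical likelihood (GEL) reweights the sample so that \eqref{moment} has a solution, keeping the weights as close to uniform as possible in the sense of a divergence. Examples are empirical likelihood (EL) \cite{Owe88}, \cite{QL94}, exponential tilting \cite{KS97} and the continuous updating estimator \cite{HHY96}. Rochet \cite{Roc12} gave these methods a Bayesian meaning. He puts a prior on the weights and applies the maximum entropy on the mean (MEM) procedure of Gamboa and Gassiat \cite{GG97}. If the weights are i.i.d. under the prior, the result is a GEL estimator. The three examples correspond to exponential, Poisson and Gaussian priors.

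A standard question about a Bayesian procedure is how far its conclusion moves when the prior runs through a class \cite{CL76}, \cite{Ber94}. Here the known results suggest that it hardly moves. Newey and Smith \cite{NS04} prove that every smooth divergence gives an efficient estimator, and their expansions show that two such estimators differ by $O_P(n^{-1})$. Deville and S\"arndal \cite{DS92} obtain a similar equivalence for calibration in survey sampling. However, these results fix the divergence before letting $n$ grow. They describe neither the set of all estimates nor a prior chosen in view of the sample. The closest work that we know of is by Andrews, Chen and Tecchio \cite{ACT25}, who vary the weighting matrix in the generalized method of moments. They show that the estimates attainable at a given standard error form an interval whose length is proportional to the square root of Hansen's $J$ statistic. In their setting the estimate is moved by using an inefficient method, whereas each regular prior is efficient.

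In this paper, we determine the range of the estimates over all priors. We first prove that the estimates given by all divergences and all exchangeable priors are consistent simultaneously, at a rate that cannot be improved. For light-tailed continuous models, we then show that their range, magnified by $\sqrt n$, converges to an explicit random compact set, which is already filled by i.i.d. priors with finite support. Write $\psi$ for the efficient influence function and $Y$ for the overidentifying part of the moments. These are always uncorrelated, but the limit set is a point only under the stronger condition $\mathbb E(\psi\vert Y)=0$.

We finally consider priors with mean and variance one, which is the normalization of \cite{Roc12}. We characterize the sequences of such priors that are efficient in every bounded model, and show that one model with four sample points detects all the others. In particular, the equivalence of Newey and Smith is uniform over a class of such priors, in every bounded model, exactly when the class has a uniformly bounded exponential moment.\bigskip

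Section \ref{sec2} defines the set of estimates and gives its asymptotic behavior. Normalized priors are treated in Section \ref{sec3}. All proofs are in Section \ref{sec4}.

\section{Range of the estimates}\label{sec2}

We write $\mu[g]=\int gd\mu$, and $\Pn$ is the empirical measure. A vector $w\in\R^n$ is viewed as a function on the sample, so that $\Pn[wg]=n^{-1}\sum_iw_ig(X_i)$. We abbreviate $\Phi(\theta,.)$ to $\Phi(\theta)$ and $\Phi(\theta_0,.)$ to $\Phi_0$, and $\nabla\Phi$ is the $k\times d$ Jacobian in $\theta$. Outer probability is used where measurability is in doubt. The following conditions are assumed throughout.
\begin{description}
\item A.1. $\Theta$ is compact, and $\theta_0$ is an interior point and the only zero of $\theta\mapsto\mu_0[\Phi(\theta)]$.
\item A.2. Each $\Phi(.,x)$ is continuous on $\Theta$ and of class $C^2$ on an open ball $\mathcal N\subset\Theta$ centered at $\theta_0$. Its norm on $\Theta$, and those of its first two derivatives on $\mathcal N$, are at most $\kappa(x)$, where $\mu_0[\kappa^2]<\infty$.
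\item A.3. $D=\mu_0[\nabla\Phi(\theta_0)]$ has rank $d$ and $V=\mu_0[\Phi_0\Phi_0^t]$ has rank $k$.
\end{description}
Let $r=k-d\geq1$ and $\Sigma=(D^tV^{-1}D)^{-1}$. Choose an $r\times k$ matrix $A$ with $AD=0$ and $AVA^t=I_r$, and set
$$ \psi=-\Sigma D^tV^{-1}\Phi_0,\qquad Y=A\Phi_0. $$
Multiplying $\Phi$ by an invertible matrix changes none of the estimators below. We may therefore assume that
$$ \Phi_0=\left(\begin{array}{c}\psi\\ Y\end{array}\right),\qquad D=\left(\begin{array}{c}-I_d\\ 0\end{array}\right),\qquad \mu_0[\psi Y^t]=0. $$
The vectors $N_n=\sqrt n\,\Pn[\psi]$ and $Z_n=-\sqrt n\,\Pn[Y]$ converge jointly in law to independent centered Gaussian vectors $N$ and $Z$, with covariances $\Sigma$ and $I_r$. The $J$ statistic equals $\Vert Z_n\Vert^2+o_P(1)$, and an estimator is \textit{efficient} if
\begin{equation}\label{eff} \sqrt n(\hat\theta-\theta_0)=N_n+o_P(1). \end{equation}

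\subsection{Divergences and exchangeable priors}

A pair $(\theta,w)\in\Theta\times\R^n$ is \textit{admissible} if $\Pn[w]=1$ and $\Pn[w\Phi(\theta)]=0$. Negative weights are allowed, as they must be for the Gaussian prior. We say that $\theta$ is a \textit{GEL estimate} if, for some $f:\R\to(-\infty,+\infty]$ that is convex and strictly convex on its domain, some pair $(\theta,w)$ minimizes $\Pn[f(w)]$ among admissible pairs, with a finite minimum.

Given a prior $\nu_0$ on $\R^n$, the MEM procedure minimizes the Kullback divergence $\mathcal K(.,\nu_0)$ over the laws on $\R^n$ whose mean is part of an admissible pair. If the minimum is finite and is attained at a law with mean $w$, every $\theta$ such that $(\theta,w)$ is admissible is a \textit{MEM estimate}.

For a nondegenerate law $\nu$ on $\R$, let $\Lambda_\nu$ be its log-Laplace transform and $\Lambda_\nu^*$ the convex conjugate. We call $\nu$ \textit{regular} if $\Lambda_\nu$ is finite near $0$ and $\vert\Lambda_\nu'\vert$ tends to infinity at each finite endpoint of its domain. Then $\Lambda_\nu'$ is a bijection from the interior of this domain onto the interior of the convex hull of the support of $\nu$, and $\Lambda_\nu^*(x)$ is the minimum of $\mathcal K(.,\nu)$ over the laws with mean $x$. The MEM estimates for $\nu^{\otimes n}$ are the GEL estimates for $f=\Lambda^*_\nu$; see \cite{GG97} and Theorem 2.1 in \cite{Roc12}.\bigskip

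We study two sets of estimates. The set $\hat\Theta_n$ contains all GEL estimates and all MEM estimates for exchangeable priors. Its subset $\hat\Theta_n^0$ contains the MEM estimates for the priors $\nu^{\otimes n}$ such that $\nu$ has mean one and finite support in $(0,\infty)$. Each nondegenerate $\nu$ of this kind defines an ordinary GEL estimator. Indeed, multiplying $\Lambda_\nu^*$ by the variance of $\nu$ leaves the estimator unchanged, and gives an analytic dual criterion $\Lambda$ with $\Lambda'(0)=\Lambda''(0)=1$ and $\Lambda''$ bounded.

\begin{theorem}[Simultaneous consistency]\label{th1} Under A.1 to A.3,
$$ \sup_{\theta\in\hat\Theta_n}\Vert\theta-\theta_0\Vert=O_P\Big(n^{-1/2}\max_{i\leq n}\Vert\psi(X_i)\Vert\Big)=o_P(1). $$
\end{theorem}

Consistency thus survives any data-dependent choice of the divergence or of an exchangeable prior. We shall see in Section \ref{secwald} that the rate is attained.

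\subsection{The limit set}

Let $Q_\lambda(a)=\inf\{s:\mu_0(\lambda^t\Phi_0>s)\leq a\}$. For $0<a<1$, the function $h_a(\lambda)=\int_0^aQ_\lambda(s)ds$ is the support function of the convex body
$$ \left\{\mu_0[\varphi\,\Phi_0]:\ 0\leq\varphi\leq1,\ \mu_0[\varphi]=a\right\}. $$
Up to a factor $a$, this is the zonoid trimmed region of Koshevoy and Mosler \cite{KM97}. Let $\rho_a=\max_{\Vert\lambda\Vert=1}h_a(\lambda)$ be its radius, and let $H_a=h_a/\rho_a$. We need two more assumptions.
\begin{description}
\item A.4. $\mu_0[\kappa^4]<\infty$, and $e^tY$ has no atom for any $e\in\R^r\setminus\{0\}$.
\item A.5. There are a slowly varying function $\ell>0$ and a compact convex set $L\subset\R^k$, with $0$ in its interior, such that for all $\lambda$,
$$ \lim_{a\to0}\ Q_\lambda(a)/\ell(1/a)=\max_{x\in L}\lambda^tx. $$
For each $e\neq0$, the linear form $(b,y)\mapsto e^ty$ has a unique maximizer on $L$.
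\end{description}
The first part of A.5 is a light-tail condition, of the type used to obtain limit shapes of sample clouds \cite{DMR88}. It holds whenever $\Phi_0$ is bounded, with $L$ the convex hull of its support. Both parts hold, with $L$ an ellipsoid, if $\Phi_0$ is Gaussian, or more generally elliptical with Weibull-type tails.

Rescale $\ell$ so that $L$ has radius one, and let $H_0$ and $H_1$ be the support functions of $L$ and $-L$. For a probability measure $m$ on $[0,1]$, let $B_m$ be the convex body with support function $H_m=\int H_a\,dm(a)$. Such mixtures of zonoid regions are essentially the weighted-mean regions of Dyckerhoff and Mosler \cite{DM11}. With the gauge $\Vert x\Vert_m=\inf\{c>0:x\in cB_m\}$, define for $z\in\R^r$
$$ b_m(z)=\arg\min_{b\in\R^d}\Vert(b,z)\Vert_m,\qquad S(z)=\left\{b_m(z):m\in\mathcal P([0,1])\right\}. $$
We show in the proof that the minimizer is unique, and that $S(z)$ is compact and continuous in $z$ for the Hausdorff distance $d_H$.

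\begin{theorem}[Range of the estimates]\label{th2} Under A.1 to A.5,
$$ d_H\left(\sqrt n(\hat\Theta_n-\theta_0),\ N_n+S(Z_n)\right)=o_P(1), $$
and the same holds for $\hat\Theta_n^0$. Both rescaled sets converge in law to $N+S(Z)$. The expansion \eqref{eff} holds uniformly over either set if and only if $\mathbb E(\psi\vert Y)=0$ almost surely.
\end{theorem}

The efficient estimator is, to first order, a minimum distance estimator whose unit ball is the covariance ellipsoid of the moments. The theorem says that a change of prior can replace this ellipsoid by any of the bodies $B_m$, and can do nothing more. In particular, dependent exchangeable priors reach no further than product priors.

When $r=1$, formula \eqref{exposed} below shows that $S(z)$ is $z$ times the closed convex hull of the slopes
$$ \beta(s)=\frac{\mu_0[\psi\mathds 1\{Y>s\}]}{\mu_0[Y\mathds 1\{Y>s\}]},\qquad 0<\mu_0(Y>s)<1. $$
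For instance, take $\Phi(\theta,x)=(x^2-\theta,x)^t$ and $\mu_0$ uniform on $(-1,1)$. Then $\Sigma=4/45$ and the slopes fill the interval with endpoints $\pm2/(3\sqrt3)$. Asymptotically, the estimates cover all values within $\sqrt{5J/3}$ standard errors of the EL estimate. The usual plug-in standard error gives no warning of this, since by Theorem \ref{th1} it is equivalent to $\sqrt{\Sigma/n}$ uniformly over $\hat\Theta_n$.

\subsection{An exact formula}\label{secwald}

For the estimation of a mean with one auxiliary variable, the range can be computed for every sample.

\begin{proposition}\label{wald} Let $\Phi(\theta,(x,y))=(x-\theta,y)$ with $x\in\R^d$, $y\in\R$ and $\Theta=\R^d$. Suppose that $n\geq2$, $y_1>...>y_n$ and $\bar y\neq0$. The closure of $\hat\Theta_n$ is the convex hull of the points
$$ \bar x-\bar y\,\hat\beta_j,\qquad \hat\beta_j=\frac{\sum_{i\leq j}(x_i-\bar x)}{\sum_{i\leq j}(y_i-\bar y)},\qquad 1\leq j<n. $$
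\end{proposition}

The $\hat\beta_j$ are two-group slopes of the kind introduced by Wald \cite{Wal40}. The least squares slope is known to be one of their convex combinations; see \cite{Yit96} for representations of this type. The proposition shows that GEL approaches all of them.

The extreme slope $\hat\beta_1$ gives three complements to the previous theorems. If $y$ is uniform on $(-1,1)$ and $x=(1-y)^{-1/p}$ with $p>2$, then $\bar y\hat\beta_1$ has exact order $n^{1/p-1/2}$, which is the rate of Theorem \ref{th1}. If $x$ and $y$ are independent and uniform on $(-1,1)$, then $\mathbb E(\psi\vert Y)=0$, yet $\sqrt n\,\bar y\hat\beta_1$ has a nondegenerate limit. So the uniqueness requirement in A.5 cannot be dropped. If they are independent standard Gaussian variables, the diameter of $\hat\Theta_n$ is $o_P(n^{-1/2})$ but at least of order $(n\log n)^{-1/2}$, far above the order $n^{-1}$ found for two fixed divergences. In all three cases the range shrinks to $\theta_0$, so these lower bounds also hold for compact $\Theta$. Outside the setting of Proposition \ref{wald}, we do not determine the range for heavy-tailed moments.

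\section{Dealing with normalized priors}\label{sec3}

The priors used to fill $S(z)$ in the proof of Theorem \ref{th2} have variance of order $1/n$. It is natural to ask whether fixing the variance restores uniformity. We call a law on $\R$ \textit{normalized} if it is regular, with mean and variance one. We call a model \textit{bounded} if A.1 to A.3 hold with a constant $\kappa$. Assumptions A.4 and A.5 are not used in this section.

\begin{theorem}[Two-point priors]\label{th3} Consider a bounded model in which $\mathbb E(\psi\vert Y)$ is not almost surely zero. Let $\Delta_n$ be the diameter of the set of MEM estimates for the priors $\nu^{\otimes n}$, where $\nu$ is normalized and supported by two points of $(0,\infty)$. Then
$$ \lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \mathbb P\left(\sqrt n\Delta_n\leq\varepsilon\right)=0. $$
\end{theorem}

Normalization alone is therefore not enough, and we now find the missing condition. Following \cite{Roc12}, the problem with prior $\nu^{\otimes n}$ is \textit{feasible} if some admissible pair has all its weights in the interior of the convex hull of the support of $\nu$. A sequence $(\nu_n)$ is \textit{efficient} in a model if, with probability tending to one, the problem with prior $\nu_n^{\otimes n}$ is feasible and has a solution, and if \eqref{eff} holds uniformly over its MEM estimates. We single out the model
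\begin{equation}\label{test} \Phi(\theta,x)=(x^3-\theta,x)^t,\quad \Theta=[-1,1],\quad \mu_0\text{ uniform on }\{-2,-1,1,2\}. \end{equation}

\begin{theorem}[Efficient priors]\label{th4} For a sequence $(\nu_n)$ of normalized priors, the following are equivalent.
\begin{description}
\item (i) The sequence is efficient in every bounded model.
\item (ii) The sequence is efficient in the model \eqref{test}.
\item (iii) For all $s\in\R$, $\ \int(w-1)^2e^{s(w-1)/\sqrt n}d\nu_n(w)\to1$.
\end{description}
Moreover, all sequences drawn from a class $\mathcal C$ of normalized priors have these properties if and only if
\begin{equation}\label{cramer} \sup_{\nu\in\mathcal C}\int e^{c\vert w\vert}d\nu(w)<\infty\quad\text{for some }c>0. \end{equation}
In that case, in every bounded model, $\hat\theta=\theta_0+\Pn[\psi]+O_P(n^{-1})$ uniformly over all MEM estimates for priors in $\mathcal C$.
\end{theorem}

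Condition (iii) is an exponential form of Lindeberg's condition. The last part of the theorem shows that a fixed class admits no intermediate behavior in the model \eqref{test}: either its estimates agree up to $O_P(n^{-1})$, or it contains a sequence that is not efficient.

As an example, take the Cressie--Read divergence defined by $f''(w)=w^{-p}$ with $p>1$, so that $p=2$ gives EL. It is known to come from a normalized Tweedie prior (see \cite{Jor97}, \cite{Bro17}), for which $\Lambda_\nu''(s)=(1-(p-1)s)^{-p/(p-1)}$ if $s<1/(p-1)$, and $\Lambda_\nu(s)=\infty$ if $s>1/(p-1)$. By (iii), a sequence of indices $p_n$ is efficient in every bounded model if and only if $p_n=o(\sqrt n)$.

\section{Proofs}\label{sec4}

\subsection{Preliminaries}

The upper bounds rest on majorization, the classical tool for comparing vectors under all symmetric convex criteria at once. Let $\Pi(w)$ be the convex hull of the permutations of $w$. By the theorems of Hardy--Littlewood--P\'olya and Rado \cite{MOA11}, if $\Pn[w']=\Pn[w]$, then $w'\in\Pi(w)$ if and only if $\Pn\vert w'-s\vert\leq\Pn\vert w-s\vert$ for all $s\in\R$. An admissible pair $(\theta,w)$ is \textit{minimal} if, for every admissible $(\theta',w')$ with $w'\in\Pi(w)$, the vector $w'$ is a permutation of $w$.

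\begin{lemma}\label{minimal} Every element of $\hat\Theta_n$ comes from a minimal pair. A minimal pair $(\theta,w)$ has the following properties.
\begin{description}
\item (a) For every admissible $(\theta',w')$, we have $\Pn\vert w-1\vert\leq2\max_i\vert w_i'-1\vert$.
\item (b) If $\theta\in\mathcal N$ and $w$ is not constant, there is a unit vector $\lambda\in\R^k$ such that $\lambda^t\Pn[w\nabla\Phi(\theta)]=0$, and $\lambda^t\Phi(\theta,X_i)\geq\lambda^t\Phi(\theta,X_j)$ whenever $w_i>w_j$.
\end{description}
\end{lemma}

\begin{proof} Suppose that $w'\in\Pi(w)$ is not a permutation of $w$. It is then a mixture of at least two distinct permuted copies of $w$, so a finite GEL criterion is strictly smaller at $w'$ than at $w$. If $\nu^*$ has mean $w$, the same mixture of permuted copies of $\nu^*$ has mean $w'$. When $\nu_0$ is exchangeable and $\mathcal K(\nu^*,\nu_0)<\infty$, this mixture has strictly smaller divergence, by strict convexity of $\mathcal K(.,\nu_0)$. This proves the first assertion.

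(a) Let $v=w-1$, $v'=w'-1$ and $\varepsilon=\max_i\vert v_i'\vert$, and suppose that $\Pn\vert v\vert>2\varepsilon$. For $\vert s\vert\geq\varepsilon$, we have $\Pn\vert v'-s\vert=\vert s\vert\leq\Pn\vert v-s\vert$. For $\vert s\vert\leq\varepsilon$, convexity in $s$ gives $\Pn\vert v'-s\vert\leq\varepsilon<\Pn\vert v-s\vert$. So $w'$ lies in $\Pi(w)$ and is not a permutation of $w$, a contradiction.

(b) Since $w$ is not constant, $\Pi(w)$ has nonempty interior in the hyperplane $E=\{w':\Pn[w']=1\}$. Let $\Gamma$ be the differential at $(\theta,w)$ of the map $(\theta',w')\mapsto\Pn[w'\Phi(\theta')]$ on $\mathcal N\times E$, that is,
$$ \Gamma(\eta,v)=\Pn[w\nabla\Phi(\theta)]\eta+\Pn[v\Phi(\theta)]. $$
The convex set $C=\Gamma(\R^d\times(\Pi(w)-w))$ contains $0$. Suppose that $0$ is interior to $C$. Then $\Gamma$ is onto. Since linear maps send relative interiors onto relative interiors, $\Gamma(\eta,w'-w)=0$ for some $\eta$ and some $w'$ interior to $\Pi(w)$ in $E$. The implicit function theorem gives admissible pairs $(\theta,w)+s(\eta,w'-w)+o(s)$. For small $s>0$ their weights are interior to $\Pi(w)$, which contradicts minimality.

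Hence there is a unit vector $\lambda$ with $\lambda^tx\leq0$ for all $x\in C$. It follows that $\lambda^t\Pn[w\nabla\Phi(\theta)]=0$ and that $w$ maximizes $w'\mapsto\Pn[w'\lambda^t\Phi(\theta)]$ on $\Pi(w)$. Exchanging $w_i$ and $w_j$ gives the last property.
\end{proof}

It is convenient to argue along deterministic sequences of samples. Under A.1 and A.2, the quadratic Wasserstein distance between the empirical and true laws of $\Phi_0$ tends to zero in probability, and so do
$$ \sup_{\theta\in\Theta}\Vert(\Pn-\mu_0)[\Phi(\theta)]\Vert,\quad \Vert\Pn[\nabla\Phi(\theta_0)]-D\Vert,\quad \vert(\Pn-\mu_0)[\kappa]\vert,\quad \max_i\frac{\kappa(X_i)}{\sqrt n}. $$
A sequence of samples with sizes tending to infinity is \textit{typical} if these statistics tend to zero along it and $(N_n,Z_n)$ converges. We write $z=\lim Z_n$. Along such a sequence, the empirical mean of any continuous function of $\Phi_0$ with at most quadratic growth converges to its expectation.

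A function of the sample that tends to zero (resp. is eventually bounded) along every typical sequence is $o_P(1)$ (resp. $O_P(1)$). To see this, choose $\delta_n\to0$ such that the event $\Omega_n$ on which all the above statistics are at most $\delta_n$ has probability tending to one. For each $R$, the supremum of the function over $\Omega_n\cap\{\Vert(N_n,Z_n)\Vert\leq R\}$ tends to zero (resp. is eventually bounded), since otherwise we could extract a typical sequence contradicting the hypothesis. Tightness of $(N_n,Z_n)$ gives the claim.

From now on, a pair $(\theta,w)$ is described by the local coordinates
$$ \eta=\sqrt n(\theta-\theta_0),\qquad u=\sqrt n(w-1). $$
Let $\zeta=(1,\Phi_0)\in\R^{k+1}$. A \textit{cutoff} is a continuous function $\chi:\R^k\to[0,1]$ with compact support such that $\mu_0[\chi(\Phi_0)\zeta\zeta^t]$ is invertible. Cutoffs exist by A.3.

\begin{lemma}\label{adjust} Let $\chi$ be a cutoff. Along a typical sequence, let $\eta\in\R^d$ and $v\in\R^n$ have uniformly bounded coordinates. For large $n$, there is $\alpha\in\R^{k+1}$ such that $\eta$ and $u=v+\chi(\Phi_0)\alpha^t\zeta$ define an admissible pair, and
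$$ \Vert\alpha\Vert=O\big(\vert\Pn[v]\vert+\Vert\Pn[v\Phi_0]-(\eta-N_n,Z_n)\Vert\big)+o(1). $$
\end{lemma}

\begin{proof} Admissibility is a linear system in $\alpha$. Its matrix tends to $\mu_0[\chi(\Phi_0)\zeta\zeta^t]$ and its right-hand side is $-(\Pn[v],\sqrt n\,\Pn[\Phi(\theta)]+\Pn[v\Phi(\theta)])$. By A.2, we have $\sqrt n\,\Pn[\Phi(\theta)]=(N_n-\eta,-Z_n)+o(1)$ and $\Pn[v\Phi(\theta)]=\Pn[v\Phi_0]+o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

Take a typical sequence and, for each $n$, any minimal pair. Lemma \ref{adjust} with $\eta=0$ and $v=0$ provides admissible weights that are uniformly within $O(n^{-1/2})$ of one. By Lemma \ref{minimal}(a), the minimal pair satisfies
\begin{equation}\label{l1} \Pn\vert u\vert=O(1). \end{equation}
Therefore $\Vert\Pn[\Phi(\theta)]\Vert\leq n^{-1/2}\,\Pn\vert u\vert\max_i\kappa(X_i)\to0$, and A.1 gives $\theta\to\theta_0$. For every $\theta'$ on the segment from $\theta_0$ to $\theta$,
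\begin{eqnarray} \Vert\Pn[w\nabla\Phi(\theta')]-D\Vert & \leq & \Vert\Pn[\nabla\Phi(\theta_0)]-D\Vert+\Vert\theta-\theta_0\Vert\,\Pn[\kappa]\nonumber\\
& & +\ n^{-1/2}\,\Pn\vert u\vert\max_i\kappa(X_i)\ =:\ \varepsilon_n\to0.\label{jac} \end{eqnarray}
Expanding the equation $\Pn[w\Phi(\theta)]=0$ around $\theta_0$, we obtain
\begin{equation}\label{lin} \Pn[u\Phi_0]=(\eta-N_n,\ Z_n)+O(\varepsilon_n\Vert\eta\Vert). \end{equation}
Its first $d$ coordinates and \eqref{l1} give $\Vert\eta\Vert=O(1+\max_i\Vert\psi(X_i)\Vert)$. This maximum is bounded away from zero and is $o(\sqrt n)$, which proves the theorem.

\subsection{Proof of Theorem \ref{th2}}

\noindent\textit{Step 1: the bodies $B_m$.} By A.5 and Karamata's theorem, $h_a(\lambda)/(a\ell(1/a))\to H_0(\lambda)$ as $a\to0$. Pointwise convergence of support functions is uniform on the sphere, so $\rho_a\sim a\ell(1/a)$ and $H_a\to H_0$. Since $\Phi_0$ is centered, $h_{1-a}(\lambda)=h_a(-\lambda)$. Thus $H_a(\lambda)$ is continuous on $[0,1]\times\R^k$ and positive for $\lambda\neq0$. All the $B_m$ therefore lie in the unit ball and contain a centered ball of fixed radius $c_0>0$. Concavity of $a\mapsto h_a(\lambda)$ also gives $\rho_a\geq c_1\min(a,1-a)$ for some $c_1>0$.

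Let $e\in\R^r$ be a unit vector. A support function is differentiable at a point exactly when the corresponding linear form has a unique maximizer on the body, and the gradient is that maximizer. Since $e^tY$ has no atom, the maximizer of $\mu_0[\varphi\,e^tY]$ subject to $0\leq\varphi\leq1$ and $\mu_0[\varphi]=a$ is almost surely unique. So for $0<a<1$, $H_a$ is differentiable at $(0,e)$, with gradient
$$ x_a(e)=\rho_a^{-1}\mu_0\left[\Phi_0\mathds 1\{e^tY>Q_{(0,e)}(a)\}\right]. $$
For $a\in\{0,1\}$, the gradient $x_a(e)$ exists by A.5. By dominated convergence, $x_m(e)=\int x_a(e)dm(a)$ is the unique maximizer of $(b,y)\mapsto e^ty$ on $B_m$.

Let $z\neq0$ and $c=\min_b\Vert(b,z)\Vert_m$. The point $z/c$ is on the boundary of the projection of $B_m$ onto $\R^r$. If $e$ is a unit outer normal at this point, every minimizer $b$ satisfies $(b,z)=c\,x_m(e)$, so the minimizer is unique. Conversely, if $(b,z)=c\,x_m(e)$, then $\Vert(b',z)\Vert_m\geq e^tz/H_m(0,e)=c\geq\Vert(b,z)\Vert_m$ for all $b'$. Including the trivial case $z=0$, we have shown that
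\begin{equation}\label{exposed} b=b_m(z)\iff(b,z)=c\,x_m(e)\ \text{ for some }c\geq0\text{ and }\Vert e\Vert=1. \end{equation}
The gauge is jointly continuous in its argument and in $m$, for the weak topology, and $\Vert b_m(z)\Vert\leq\Vert z\Vert/c_0$. By uniqueness, $b_m(z)$ is jointly continuous. As $\mathcal P([0,1])$ is compact, $S(z)$ is compact and continuous in $z$.\bigskip

\noindent\textit{Step 2: empirical bodies.} For $1\leq j<n$, let
$$ \hat h_j(\lambda)=\max_{\vert I\vert=j}\ \Pn\left[(\mathds 1_I-j/n)\lambda^t\Phi_0\right], $$
where $I$ runs over subsets of $\{1,...,n\}$. We claim that
\begin{equation}\label{zon} \max_{1\leq j<n}\ \sup_{\Vert\lambda\Vert=1}\ \left\vert\hat h_j(\lambda)/\rho_{j/n}-H_{j/n}(\lambda)\right\vert=o_P(1). \end{equation}
The Lipschitz constant of a sublinear function is controlled by its values at the signed coordinate vectors. Using a finite net, it is thus enough to treat one unit vector $\lambda$.

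Represent the decreasingly ordered values of $\lambda^t\Phi_0(X_i)$ as $Q_\lambda(U_{(i)})$, with uniform order statistics $U_{(i)}$. Writing these as ratios of sums of exponential variables and using the strong law, we see that $i/(Cn)\leq U_{(i)}\leq Ci/n$ for all $i$, with probability arbitrarily close to one if $C$ is large. On this event, for $a=j/n<1/C$,
$$ aQ_\lambda(Ca)\leq\frac1n\sum_{i\leq j}Q_\lambda(U_{(i)})\leq Ch_{a/C}(\lambda). $$
After division by $\rho_a$, both bounds tend to $H_0(\lambda)$ as $a\to0$, because $\ell$ is slowly varying. The centering term $a\lambda^t\Pn[\Phi_0]$ is $o_P(\rho_a)$ uniformly in $a\leq1/2$. So the error in \eqref{zon} over $j\leq\delta n$ is arbitrarily small, with high probability, if $\delta$ is small. The range $j\geq(1-\delta)n$ follows from $\hat h_{n-j}(\lambda)=\hat h_j(-\lambda)$. In the remaining range, $\rho_{j/n}\geq c_1\delta$, and $\vert\hat h_j(\lambda)-h_{j/n}(\lambda)\vert$ is at most twice the Wasserstein distance between the empirical and true laws of $\Phi_0$. This proves \eqref{zon}.

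For the rest of this proof, we also require of a typical sequence that the left side of \eqref{zon} and $n^{-1/2}\max_i\kappa^2(X_i)$ tend to zero. The latter is $o_P(1)$ by A.4. It suffices to show that, along a typical sequence, both sets of values of $\eta-N_n$ converge to $S(z)$.\bigskip

\noindent\textit{Step 3: every estimate is close to $S(z)$.} Take a minimal pair for each $n$. We show that every subsequence has a further subsequence along which $\eta-N_n$ converges to a point of $S(z)$. If $u=0$ along a subsequence, \eqref{lin} gives $z=0$ and $\eta-N_n\to0$, as required. Otherwise, let $\lambda_n$ be given by Lemma \ref{minimal}(b). By \eqref{jac} and the form of $D$, we may assume that $\lambda_n\to(0,e)$. The bound on $\eta$ in the proof of Theorem \ref{th1} gives
$$ \delta_n:=\max_i\Vert\Phi(\theta,X_i)-\Phi_0(X_i)\Vert=O\Big(n^{-1/2}\max_i\kappa^2(X_i)\Big)\to0. $$
Since $\Pn[u]=0$, we can write $u=\sum_{j<n}a_j(\mathds 1_{I_j}-j/n)$, where $I_j$ indexes the $j$ largest coordinates of $u$ and the $a_j\geq0$ are the successive gaps. Put $v_j=\Pn[(\mathds 1_{I_j}-j/n)\Phi_0]$, so that $\lambda^tv_j\leq\hat h_j(\lambda)$ for all $\lambda$. If $a_j>0$, then $I_j$ also indexes $j$ largest values of $\lambda_n^t\Phi(\theta,X_i)$, and hence
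$$ \lambda_n^tv_j\geq\hat h_j(\lambda_n)-4\delta_n\min(j/n,1-j/n)\geq\hat h_j(\lambda_n)-4\delta_n\rho_{j/n}/c_1. $$
Let $s_n=\sum_ja_j\rho_{j/n}$, and let $m_n$ give mass $a_j\rho_{j/n}/s_n$ to $j/n$. By \eqref{zon}, the vector $\xi_n=\Pn[u\Phi_0]/s_n$ satisfies
$$ \sup_{\Vert\lambda\Vert=1}\left\{\lambda^t\xi_n-H_{m_n}(\lambda)\right\}\leq o(1),\qquad \lambda_n^t\xi_n\geq H_{m_n}(\lambda_n)-o(1). $$
Pass to a subsequence with $m_n\to m$. Every limit point of the bounded sequence $\xi_n$ lies in $B_m$ and maximizes $e^ty$ there, so $\xi_n\to x_m(e)$.

Now \eqref{lin} reads $s_n\xi_n=(\eta-N_n,Z_n)+o(\Vert\eta\Vert)$. The first $d$ coordinates give $\Vert\eta\Vert=O(1+s_n)$. The scalar product with $(0,e)$ gives $s_n=O(1)+o(\Vert\eta\Vert)$, since $H_m(0,e)\geq c_0$. So $s_n$ and $\eta$ are bounded, and along a subsequence $(\eta-N_n,Z_n)\to c\,x_m(e)$ for some $c\geq0$. By \eqref{exposed}, $\eta-N_n\to b_m(z)$.\bigskip

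\noindent\textit{Step 4: every point of $S(z)$ is approached.} We use the following lemma, which needs only A.1 to A.3.

\begin{lemma}\label{stable} Consider a typical sequence. Let $g:\R\to\R$ be continuous and nondecreasing, $G(s)=\int_0^sg$ and $F=G^*$. Let $T$ be an affine function of $Y$ such that $g(T)$ takes its values in a compact interval $I$, with
$$ \mu_0[g(T)]=0,\qquad\mu_0[g(T)\Phi_0]=(b,z). $$
Let the laws $\nu_n$ have finite support, and let $F_n(x)$ be a positive multiple of $\Lambda_{\nu_n}^*(1+x/\sqrt n)$ plus an affine function of $x$. Assume that:
\begin{description}
\item (a) $F$ is finite on $I$, and $F_n\to F$ uniformly on $I$;
\item (b) for some cutoff $\chi$, $g(T)$ stays in a compact subset of the interior of $I$ on the set $\{\chi(\Phi_0)>0\}$;
\item (c) within distance one of the range of $T$, $g$ is uniformly continuous and $F_n^*\to G$ uniformly;
\item (d) either $\Phi_0$ is bounded, or $F_n=\infty$ outside $I$.
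\end{description}
Then MEM estimates for $\nu_n^{\otimes n}$ exist for large $n$, and all of them satisfy $\eta-N_n\to b$.
\end{lemma}

\begin{proof} The MEM procedure minimizes $\Pn[F_n(u)]$ over admissible pairs. Apply Lemma \ref{adjust} with $v=g(T)$ and $\eta=N_n+b$. The correction tends to zero uniformly, so by (b) we get an admissible $u'\in I^n$. The closed convex function $F$ is continuous on $I$, and (a) gives $\Pn[F_n(u')]=\Pn[F(g(T))]+o(1)$. A minimizer $(\eta,u)$ exists by compactness.

By \eqref{l1} and (d), $\Pn[u\Phi_0]$ is bounded. Then \eqref{lin} shows that $\eta$ is bounded and that $\Pn[uY]\to z$. Hence $\Pn[(g(T)-u)T]\to0$. Since $F(g(T))+G(T)=g(T)T$, comparison with $u'$ yields
$$ \Pn\left[F_n(u)+G(T)-uT\right]\leq o(1). $$
Let $\omega$ be the modulus of continuity of $g$ in (c). For $0<\delta<1$, Fenchel's inequality at the points $T\pm\delta$ gives, uniformly over the sample,
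$$ F_n(u)+G(T)-uT\geq\delta\vert u-g(T)\vert-\delta\omega(\delta)-o(1). $$
Letting $n\to\infty$ and then $\delta\to0$, we get $\Pn\vert u-g(T)\vert\to0$. It follows that $\Pn[u\psi]\to b$, directly if $\psi$ is bounded and by the Cauchy--Schwarz inequality if $u$ is bounded. We conclude by \eqref{lin}.
\end{proof}

By Lemma \ref{adjust}, the uniform prior on $\{1/2,3/2\}$ is eventually feasible, so $\hat\Theta_n^0$ is not empty. With Step 3, this settles the case $z=0$. Let $z\neq0$.

There is $\delta_0>0$ such that $\mu_0[\mathds 1_E\zeta\zeta^t]$ is invertible for every event $E$ of probability at least $1-2\delta_0$. Consider the atomless measures $m$ whose support is an interval $[\delta,1-\delta]$ with $0<\delta<\delta_0$. They are dense in $\mathcal P([0,1])$. By Step 1, finitely many of the corresponding points $b_m(z)$ form an arbitrarily fine net of $S(z)$, so it suffices to approach one such point.

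Write $(b_m(z),z)=c\,x_m(e)$, set $T=e^tY$ and $p(s)=\mu_0(T>s)$, and define
$$ g(s)=c\int\left(\mathds 1\{p(s)<a\}-a\right)\rho_a^{-1}dm(a). $$
This function is continuous, nondecreasing, and constant near $\pm\infty$. As $p(T)$ is uniform on $(0,1)$, we have $\mu_0[g(T)]=0$ and $\mu_0[g(T)\Phi_0]=c\,x_m(e)$. The range $I$ of $g$ is a compact interval with $0$ in its interior, and $F=G^*$ is finite exactly on $I$. On the event $\{\delta<p(T)<1-\delta\}$, the value $g(T)$ is interior to $I$. This event has probability $1-2\delta$ and is an open condition on $\Phi_0$, so (b) holds.

Let $\pi_n$ be the law on $n+1$ equally spaced points of $I$, endpoints included, with masses proportional to $\exp(-nF(x)+\tau_nx)$. We choose $\tau_n$ so that $\pi_n$ is centered. Its image $\nu_n$ under $x\mapsto1+x/\sqrt n$ has mean one and, for large $n$, finite support in $(0,\infty)$. By the entropy formula for $\Lambda^*_{\nu_n}$, the function $n^{-1}\Lambda_{\nu_n}^*(1+x/\sqrt n)$ equals, up to an affine function,
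$$ F_n(x)=\min_q\left\{q[F]-n^{-1}\mathrm{Ent}(q)\right\}. $$
Here $q$ runs over the laws on the grid with mean $x$, and the Shannon entropy $\mathrm{Ent}(q)$ lies in $[0,\log(n+1)]$. So $F_n$ lies between $F-n^{-1}\log(n+1)$ and the piecewise linear interpolant of $F$, and $F_n\to F$ uniformly on $I$. Both functions are infinite outside $I$, so $F_n^*\to G$ uniformly on $\R$. Lemma \ref{stable} gives elements of $\hat\Theta_n^0$ with $\eta-N_n\to b_m(z)$. Since $\hat\Theta_n^0\subset\hat\Theta_n$, Steps 3 and 4 prove both convergence statements.\bigskip

\noindent\textit{Step 5: uniform efficiency.} By what precedes and the continuity of $S$, \eqref{eff} holds uniformly if and only if $S(z)=\{0\}$ for all $z$. By \eqref{exposed} and the density of the measures $m$ carried by $(0,1)$, this is equivalent to $\mu_0[\psi\mathds 1\{e^tY>s\}]=0$ for all $e$ and $s$. That condition says that $\mathbb E(\psi\vert e^tY)=0$ for all $e$, or equivalently that $\mu_0[\psi\exp(i\tau^tY)]=0$ for all $\tau\in\R^r$. By uniqueness of Fourier transforms, it is equivalent to $\mathbb E(\psi\vert Y)=0$.

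\subsection{Proof of Proposition \ref{wald}}

Lemma \ref{minimal} is deterministic and applies with $\Theta=\mathcal N=\R^d$. Since $\bar y\neq0$, admissible weights are not constant. The vector $\lambda$ in part (b) must be $(0,\pm1)$, so minimal weights are monotone in $i$. Let $s_j=n^{-1}\sum_{i\leq j}(y_i-\bar y)>0$. The monotone admissible weights are exactly
$$ w_i=1-\bar y\sum_{j<n}\frac{p_j}{s_j}\left(\mathds 1\{i\leq j\}-j/n\right),\qquad p_j\geq0,\quad\sum_jp_j=1, $$
and they give $\theta=\bar x-\bar y\sum_jp_j\hat\beta_j$. Conversely, if all $p_j$ are positive, there is a continuous strictly increasing function $f'$ with $f'(w_i)=-\bar yy_i$ for all $i$. For all admissible weights $w'$, its primitive satisfies $\Pn[f(w')]\geq\Pn[f(w)]-\bar y\,\Pn[(w'-w)y]=\Pn[f(w)]$. So $\theta$ is a GEL estimate, and such points are dense in the convex hull.

\subsection{Proof of Theorem \ref{th3}}

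Let $\mathcal Y$ be the interior of the convex hull of the support of $Y$. By the mean parametrization of exponential families, there is an analytic bijection $\tau:\mathcal Y\to\R^r$ such that the density $q_y=e^{\tau(y)^tY}/\mu_0[e^{\tau(y)^tY}]$ satisfies $\mu_0[q_yY]=y$. The function $\xi(y)=\mu_0[q_y\psi]$ is analytic on $\mathcal Y$. It vanishes at $0$ together with its derivative, because $\psi$ is centered and uncorrelated with $Y$. By hypothesis and uniqueness of Laplace transforms, it is not identically zero.

For $s>0$, let $\nu_{n,s}$ give mass $1/(1+s^2n)$ to $1+s\sqrt n$ and the remaining mass to $1-1/(s\sqrt n)$. This prior is normalized, and its atoms are positive for large $n$. For $F_n(x)=n\Lambda^*_{\nu_{n,s}}(1+x/\sqrt n)$, we have
$$ F_n^*(v)=n\log\frac{s^2ne^{-v/(sn)}+e^{sv}}{1+s^2n}\longrightarrow G(v)=\frac{e^{sv}-1-sv}{s^2} $$
locally uniformly. Hence $F_n\to G^*$ locally uniformly on $(-1/s,\infty)$, which is the range of $g=G'$.

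Take a typical sequence with $sz\in\mathcal Y$, and set $T=s^{-1}\log q_{sz}$, so that $g(T)=(q_{sz}-1)/s$. As $T$ is bounded, Lemma \ref{stable} applies with any compact interval $I\subset(-1/s,\infty)$ whose interior contains the closure of the range of $g(T)$. The estimates for $\nu_{n,s}$ thus satisfy
$$ \eta-N_n\to\xi(sz)/s. $$
This limit tends to zero as $s\to0$. So $\sqrt n\Delta_n>\varepsilon$ eventually, whenever $z$ belongs to the open set
$$ \mathcal O_\varepsilon=\left\{z:\ sz\in\mathcal Y\text{ and }\Vert\xi(sz)\Vert>\varepsilon s\text{ for some }s>0\right\}. $$
It follows that $\mathbb P(Z_n\in C,\sqrt n\Delta_n\leq\varepsilon)\to0$ for each compact $C\subset\mathcal O_\varepsilon$, and then that $\limsup\mathbb P(\sqrt n\Delta_n\leq\varepsilon)\leq\mathbb P(Z\notin\mathcal O_\varepsilon)$. As $\varepsilon\to0$, the sets $\mathcal O_\varepsilon$ increase to a set containing every $z$ at which the first nonzero homogeneous Taylor term of $\xi$ does not vanish. This set has full Lebesgue measure, which completes the proof.

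\subsection{Proof of Theorem \ref{th4}}

Write $\Lambda_n=\Lambda_{\nu_n}$ and $M_n(s)=\int e^{s(w-1)}d\nu_n(w)$, so that $\Lambda_n(s)=s+\log M_n(s)$. Clearly (i) implies (ii).\bigskip

\noindent\textit{(iii) implies (i).} The convex functions $s\mapsto M_n''(s/\sqrt n)$ tend to one pointwise, hence locally uniformly. Since $M_n(0)=1$ and $M_n'(0)=0$, we get for every $R$
$$ \omega_n(R):=\sup_{\vert s\vert\leq R/\sqrt n}\vert\Lambda_n''(s)-1\vert\to0. $$
In particular, for every $R$, the range of $\Lambda_n'$ eventually contains $[1-R/\sqrt n,1+R/\sqrt n]$. By Lemma \ref{adjust}, the problem is feasible with probability tending to one. It then has a solution, since $\Lambda_n^*$ has compact level sets.

In a bounded model, the proof of Theorem \ref{th1} gives $\eta=O_P(1)$ and $\varepsilon_n=O_P(n^{-1/2})$, uniformly over minimal pairs. Also, $\Pn[\zeta\zeta^t]-\mu_0[\zeta\zeta^t]=O_P(n^{-1/2})$. We work on an event of probability arbitrarily close to one on which these bounds hold with fixed constants. No constant below depends on the prior.

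Let $(\theta,w)$ be a solution and $\zeta_\theta=(1,\Phi(\theta))$. Consider the convex function $\Pn[\Lambda_n(\alpha^t\zeta_\theta)]-\gamma$ of $\alpha=(\gamma,\lambda)\in\R\times\R^k$. Its gradient at $0$ is $O(n^{-1/2})$. For large $n$, its Hessian is bounded below by a fixed positive constant on any centered ball of radius $O(n^{-1/2})$. It therefore has a critical point $\alpha=O(n^{-1/2})$. The weights $\Lambda_n'(\alpha^t\zeta_\theta)$ are admissible and optimal for this $\theta$, so they equal $w$ by strict convexity. Thus, for some fixed $R$,
$$ u=\sqrt n\,\alpha^t\zeta+O\left(\omega_n(R)+n^{-1/2}\right) $$
uniformly over the sample.

The constraints have full rank in $w$, and $(\Lambda_n^*)'(w)=\alpha^t\zeta_\theta$. So $\alpha$ is the Lagrange multiplier of the joint minimization in $(\theta,w)$, and the condition in $\theta$ reads $\lambda^t\Pn[w\nabla\Phi(\theta)]=0$. By \eqref{jac}, the first $d$ coordinates of $\lambda$ are $O(n^{-1})$. Since $\Pn[\psi]$ and $\Pn[\psi Y^t]$ are $O(n^{-1/2})$, we get $\Pn[u\psi]=O(\omega_n(R)+n^{-1/2})$. By \eqref{lin},
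\begin{equation}\label{rate} \eta-N_n=O\left(\omega_n(R)+n^{-1/2}\right), \end{equation}
which proves (i).\bigskip

\noindent\textit{(ii) implies (iii).} In the model \eqref{test}, $Y$ is proportional to $x$. The function $\psi(x)=x^3-17x/5$ takes the values $\frac65(-1,2,-2,1)$ at $x=-2,-1,1,2$.

Fix $s\in\R$ and a subsequence. The event that $-\frac25\sqrt n\,\Pn[x]$ lies in $[2\vert s\vert+1,2\vert s\vert+2]$ has a positive limiting probability. By (ii), we can extract a typical sequence of samples along which the problem is feasible, has a solution with $\eta-N_n\to0$, and satisfies $-\frac25\sqrt n\,\Pn[x]\to a>2\vert s\vert$. It is enough to prove the convergence in (iii) along this sequence.

The admissible weights form a convex set that meets the interior of the domain of the criterion, and $\Lambda_n^*$ has infinite slope at each finite endpoint of its domain. So the optimal weights are interior. As $\theta$ is interior to $\Theta$, Lagrange's conditions give
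$$ u(x)=\sqrt n\,(\log M_n)'(\gamma+\lambda x),\qquad x\in\{-2,-1,1,2\}, $$
for real numbers $\gamma$ and $\lambda$ depending on $n$. By \eqref{l1}, these four values are bounded, and we may assume that they converge. By \eqref{lin}, the limit is orthogonal to $1$ and $\psi$ in $L^2(\mu_0)$, and its scalar product with $x$ is $5a/2$. It therefore has the form
\begin{equation}\label{four} (-2a+q,\ -a-q,\ a-q,\ 2a+q). \end{equation}
This vector is monotone, so $\vert q\vert\leq a/2$. For large $n$ we thus have $u(-1)<0<u(1)$, which gives $\lambda>0$ and $\vert\gamma\vert<\lambda$.

The interval $[\gamma-2\lambda,\gamma+2\lambda]$ contains $[-\lambda,\lambda]$. On it, $(\log M_n)'=O(n^{-1/2})$ by monotonicity, so $0\leq\log M_n\leq C\lambda/\sqrt n$. Since $\nu_n$ has variance one, Jensen's inequality for $v\mapsto\cosh(\lambda\sqrt v)$ gives $M_n(\lambda)+M_n(-\lambda)\geq2\cosh\lambda$. Hence $\log\cosh\lambda\leq C\lambda/\sqrt n$, which forces $\lambda=O(n^{-1/2})$. It follows that $M_n(\gamma+\lambda x)\to1$, so the vector of the $\sqrt nM_n'(\gamma+\lambda x)$ also tends to \eqref{four}.

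Set $l_n=\sqrt n\lambda$ and $c=\gamma/\lambda\in(-1,1)$. Let $\sigma_n$ be the image of the probability measure $(w-1)^2d\nu_n(w)$ under $w\mapsto\lambda(w-1)$. For $j=1,2$,
$$ M_n'(\gamma+j\lambda)-M_n'(\gamma-j\lambda)=2\lambda\int e^{cv}\,\frac{\sinh jv}{v}\,d\sigma_n(v). $$
Multiplied by $\sqrt n$, this tends to $2ja$. Using $\sinh2v=2\sinh v\cosh v$, we obtain
$$ l_n\int e^{cv}\frac{\sinh v}{v}d\sigma_n(v)\to a,\qquad l_n\int e^{cv}\frac{\sinh v}{v}(\cosh v-1)d\sigma_n(v)\to0. $$
By the second limit, the region $\vert v\vert>\varepsilon$ contributes $o(1)$ to the first, for every $\varepsilon>0$. On $\vert v\vert\leq\varepsilon$, the first integrand is at most $e^{2\varepsilon}$. Therefore $\liminf l_n\geq a$.

On $\vert v\vert>\varepsilon$, the second integrand is at least $C_\varepsilon e^{\vert v\vert/2}$ for some $C_\varepsilon>0$, because $\vert c\vert<1$. So $\int_{\vert v\vert>\varepsilon}e^{\vert v\vert/2}d\sigma_n\to0$ for every $\varepsilon$, and $\int e^{\vert v\vert/2}d\sigma_n\to1$. Eventually $l_n>2\vert s\vert$, and then
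$$ \left\vert\int(w-1)^2e^{s(w-1)/\sqrt n}d\nu_n(w)-1\right\vert\leq\int\left(e^{\vert v\vert/2}-1\right)d\sigma_n(v)\to0. $$
This proves (iii).\bigskip

\noindent\textit{Classes of priors.} Under \eqref{cramer}, the third derivatives of the $\Lambda_\nu$, $\nu\in\mathcal C$, are uniformly bounded on a fixed neighborhood of $0$. Thus $\omega_n(R)=O(n^{-1/2})$ uniformly over $\mathcal C$, and the proof of \eqref{rate} gives efficiency together with the stated rate. If \eqref{cramer} fails, then for every $n$,
$$ \sup_{\nu\in\mathcal C}\int(w-1)^2\cosh\left((w-1)/\sqrt n\right)d\nu(w)=\infty. $$
Choosing $\nu_n\in\mathcal C$ for which this integral exceeds $2$ gives a sequence that violates (iii).

\end{document}
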